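# ORDER CONVEXITY AND UNIQUENESS TEST FOR NONLINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $C^1$ maps on an order interval of $R^n$ whose Jacobian has a nonnegative inverse at every point. Order convexity makes such a map inverse isotone, and hence injective, when $n\leqslant 3$, and in no higher dimension. More generally, convexity in every $n-2$ of the variables is sufficient, and convexity in every $n-3$ is not. For $n\geqslant4$, every nonempty finite set whose points remain incomparable after one fixed coordinate is deleted is the zero set of an order convex map of this kind. If the hypotheses hold on a whole orthant $\{x\geqslant\underline x\}$, order convexity is sufficient in all dimensions.

## 1. Introduction

Consider the system

$$F(x)=0, \tag{1}$$

where $F$ is a $C^1$ map of an order interval $X=[\underline x,\bar x]\subset R^n$ into $R^n$. As an alternative to the interval arithmetic tests of Moore and Qi [1, 2], Li [3, Theorem 3.1] gave a test based on the monotone Newton theorem [4, 13.3]. After multiplication by a constant nonsingular matrix, which we absorb into $F$, it requires that $F$ be order convex, that

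$$F'(x)\text{ is nonsingular and }F'(x)^{-1}\geqslant0,\quad \forall x\in X, \tag{2}$$

and that $F(\underline x)\leqslant0\leqslant F(\bar x)$. Then (1) has exactly one solution in $X$.

The endpoint inequalities cannot be omitted for existence. We ask whether they can be omitted for uniqueness: *does an order convex map satisfying (2) have at most one zero in $X$?*

The classical results suggest that it does. In each of the following cases, (2) makes $F$ *inverse isotone*, that is, $F(a)\leqslant F(b)$ implies $a\leqslant b$.

(a) $F'(x)$ is always an M-matrix. This is due to Gale and Nikaido [5]. The extensions in [6, 7, 8] retain an off-diagonal monotonicity condition.

(b) $F$ is convex, since then $F'(b)(a-b)\leqslant F(a)-F(b)$; see Moré [9].

(c) $F'$ is isotone. The mean of $F'$ along a segment then lies between $F'(\underline x)$ and $F'(\bar x)$, so it has a nonnegative inverse by Kuttler's lemma [10].

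Cases (b) and (c) are the usual sources of order convex maps. Nevertheless, the answer is yes only for $n\leqslant3$. We know of no earlier treatment of the question.

In section 2 we strengthen (b) on order intervals in every dimension $n\geqslant2$: convexity is needed in only $n-2$ variables at a time. The proof is a mountain pass argument, a device used for global injectivity by Katriel [11]. Section 3 shows that $n-2$ is optimal, constructs order convex systems with prescribed solutions, and ends with a cubic example in four unknowns.

Inequalities between vectors or matrices are componentwise, and $<$ means strict inequality in every component. We write $\mathbf 1$ for a vector of ones, $\|\cdot\|$ for the Euclidean norm, and $F''(x)[v,v]$ for the second derivative in the direction $v$. Order intervals satisfy $\underline x<\bar x$. Smoothness on a closed set means smoothness on a neighbourhood of it.

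The map $F$ is *order convex* if its components are convex on every segment with comparable endpoints. In that case

$$F'(x)(y-x)\leqslant F(y)-F(x)\leqslant F'(y)(y-x),\quad x\leqslant y. \tag{3}$$

We call $F$ *$m$-wise convex* if its components are convex on every slice of $X$ obtained by fixing $n-m$ coordinates. Thus $n$-wise convexity is convexity, $0$-wise convexity is no condition, and order convex maps are $1$-wise convex.

## 2. Uniqueness Test without Endpoint Conditions

We first show that a failure of inverse isotonicity survives when the hypotheses are made strict.

**Lemma 2.1.** *Let $n\geqslant2$, and let $F\in C^1$ be $(n-2)$-wise convex on $X$ and satisfy (2). Suppose $a,b\in X$, $F(a)\leqslant F(b)$ and $a_k>b_k$ for some $k$. Then there is a $C^1$ map $G:X\to R^n$ such that*

(i) *each $G_i$ is strictly convex on every slice obtained by fixing two coordinates;*

(ii) *$G'(x)^{-1}>0$ on $X$;*

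(iii) *$G(a)<G(b)=0$.*

*Proof.* Let $\varphi(x)=\exp(-x_k)+\theta\sum_j\exp(-x_j)$, with $\theta>0$ so small that $\varphi(a)<\varphi(b)$. For $\varepsilon>0$ put

$$G(x)=F(x)-F(b)+\varepsilon(\varphi(x)-\varphi(b))\mathbf 1 .$$

Then (i) and (iii) hold. Write $V=F'(x)^{-1}$ and $d=-\nabla\varphi(x)>0$. For small $\varepsilon$ we have $\varepsilon d^TV\mathbf 1<1$ throughout $X$, and the Sherman–Morrison formula gives

$$G'(x)^{-1}=V+\frac{\varepsilon (V\mathbf 1)(d^TV)}{1-\varepsilon d^TV\mathbf 1}.$$

Since $V$ is nonnegative and nonsingular, $V\mathbf 1>0$ and $d^TV>0$. This proves (ii).

With $G$ as in Lemma 2.1, define

$$Y=\{x\in X\mid x_k\geqslant b_k\},\qquad h(x)=\max_iG_i(x).$$

The order interval $Y$ contains $a$ and $b$. An index $i$ is *active* at $p$ if $G_i(p)=h(p)$. A point $p\in Y$ is *stationary* if there is no $q\in Y$ with $G_i'(p)(q-p)<0$ for all active $i$.

**Lemma 2.2.** *The point $b$ is stationary, and every stationary point is a strict local minimizer of $h$ on $Y$.*

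*Proof.* All indices are active at $b$. If $G'(b)(q-b)<0$, then $q<b$ by (ii), so $q\notin Y$. Hence $b$ is stationary.

Let $p$ be any stationary point. The vectors $(G_i'(p)(q-p))_{i\text{ active}}$, $q\in Y$, form a convex set which misses the open negative orthant. By separation there is $\mu\geqslant0$, supported on the active indices and with $\mu^T\mathbf 1=1$, such that $\nu^T=\mu^TG'(p)$ satisfies $\nu^T(q-p)\geqslant0$ on $Y$. Varying one coordinate at a time gives

$$\nu_j(q_j-p_j)\geqslant0,\quad \forall q\in Y,\ j=1,\cdots,n. \tag{4}$$

Also $\nu\neq0$, because $G'(p)$ is nonsingular.

Suppose that $\nu$ has only one nonzero component. Then $\mu^T=\nu^TG'(p)^{-1}$ is a multiple of a row of a positive matrix. So $\mu>0$ and all indices are active. If $v\neq0$ and $\nu^Tv\geqslant0$, the nonzero vector $y=G'(p)v$ satisfies $\mu^Ty\geqslant0$, and therefore has a positive component. By compactness there is $\kappa>0$ such that $\max_iG_i'(p)v\geqslant\kappa\|v\|$ whenever $\nu^Tv\geqslant0$. Hence

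$$h(q)\geqslant h(p)+\kappa\|q-p\|-o(\|q-p\|),\quad q\in Y,$$

and $p$ is a strict local minimizer.

Suppose next that $\nu_j\neq0$ and $\nu_l\neq0$ with $j\neq l$. Put $g=\mu^TG$, so that $g\leqslant h$, $g(p)=h(p)$ and $\nabla g(p)=\nu$. For $q\in Y$ near $p$, obtain $q'\in Y$ from $q$ by replacing $q_j,q_l$ with $p_j,p_l$. Near $p$, the derivatives $\partial_jg,\partial_lg$ have the signs of $\nu_j,\nu_l$. By (4) and the mean value theorem, $g(q)\geqslant g(q')$, with equality only if $q=q'$. By (i),

$$g(q')-g(p)\geqslant\nu^T(q'-p)\geqslant0,$$

and the first inequality is strict unless $q'=p$. Thus $h(q)\geqslant g(q)>h(p)$ for $q\neq p$.

**Theorem 2.1.** *Let $n\geqslant2$. If $F\in C^1$ is $(n-2)$-wise convex on $X$ and satisfies (2), then $F$ is inverse isotone on $X$.*

*Proof.* Otherwise there are $a,b,G,Y,h$ as above. Let $c$ be the infimum of the numbers $t$ for which $a$ and $b$ belong to the same connected component $C_t$ of $\{x\in Y\mid h(x)\leqslant t\}$. The set $C=\bigcap_{t>c}C_t$ is a nested intersection of compact connected sets, so it is compact and connected. It contains $a$ and $b$, and $h\leqslant c$ on it.

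Since $a\neq b$, the set $C$ has no isolated point. Hence a point $p\in C$ with $h(p)=c$ is not a strict local minimizer, and by Lemma 2.2 it is not stationary. In particular, $h(a)<h(b)<c$.

Each $p\in C$ therefore has a neighbourhood in $C$, and a point $q_p\in Y$, such that for $x$ in that neighbourhood

$$G_i(x)=c\ \Longrightarrow\ G_i'(x)(q_p-x)<0 .$$

Indeed, if $h(p)<c$ the condition is vacuous near $p$. If $h(p)=c$, only indices active at $p$ occur near $p$, and $p$ is not stationary.

Averaging the points $q_p$ with a partition of unity gives a continuous $q:C\to Y$ with the same property on all of $C$. Put

$$v(x)=\min\{1,\|x-a\|,\|x-b\|\}\,(q(x)-x).$$

By compactness there is $\eta>0$ such that, for every $i$ and every $x\in C$, either $G_i(x)\leqslant c-\eta$ or $G_i'(x)v(x)\leqslant-\eta$. Since $G'$ is uniformly continuous, for small $s\in(0,1)$ we have

$$h(x+sv(x))<c,\quad\forall x\in C.$$

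The points $x+sv(x)$ form a compact connected subset of $Y$ containing $a$ and $b$. This contradicts the definition of $c$.

**Theorem 2.2.** *Let $n\leqslant3$, and let $F\in C^1$ be order convex on $X$ and satisfy (2). Then $F$ is inverse isotone, and (1) has at most one solution $x^*$ in $X$. If it exists, then for every $u\in X$, $F(u)\leqslant0$ implies $u\leqslant x^*$, and $F(u)\geqslant0$ implies $u\geqslant x^*$.*

*Proof.* For $n=1$, $F$ is strictly increasing. For $n=2,3$, it is $(n-2)$-wise convex, and Theorem 2.1 applies. The other assertions follow from inverse isotonicity.

We turn to what order convexity gives in an arbitrary dimension.

**Lemma 2.3.** *Let $F\in C^1$ be order convex on $X$ and satisfy (2), and let $x\leqslant y$ in $X$. If $F(x)<F(y)$, then $x<y$. If $F(x)=F(y)$, then $x=y$.*

*Proof.* By (2) and (3),

$$F'(y)^{-1}(F(y)-F(x))\leqslant y-x\leqslant F'(x)^{-1}(F(y)-F(x)). \tag{5}$$

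A nonsingular nonnegative matrix maps positive vectors to positive vectors, so both statements follow.

**Theorem 2.3.** *Let $F\in C^1$ be order convex on $X$ and satisfy (2). For each solution $z\in X$ of (1) there is an index $k$ such that no other solution $y\in X$ has $y_j\geqslant z_j$ for all $j\neq k$.*

*Proof.* The inverse function theorem gives a path with $z(0)=z$ and $F(z(t))=-t\mathbf 1$. Its velocity is $-F'(z(t))^{-1}\mathbf 1<0$, so it can be continued until it meets a lower face of $X$. Since $F$ is bounded, this happens at a finite $T\geqslant0$, say with $z_k(T)=\underline x_k$.

Let $y$ be a solution with $y_j\geqslant z_j$ for $j\neq k$. Then $z(T)\leqslant y$. Let $t_0$ be the least $t\in[0,T]$ with $z(t)\leqslant y$. If $t_0>0$, Lemma 2.3 gives $z(t_0)<y$, contrary to minimality. So $z\leqslant y$, and Lemma 2.3 gives $z=y$.

**Theorem 2.4.** *Let $D=\{x\mid x\geqslant\underline x\}$ or $D=R^n$, with $n$ arbitrary. If $F\in C^1$ is order convex on $D$ and $F'(x)^{-1}\geqslant0$ on $D$, then $F$ is inverse isotone on $D$.*

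*Proof.* Any two points of $R^n$ lie in an orthant, so it suffices to treat the first case. For $x\in D$, let $x(t)$ be the path with $x(0)=x$ and $F(x(t))=F(x)+t\mathbf 1$. Every component is strictly increasing. By (5), $x(t)\leqslant x+tF'(x)^{-1}\mathbf 1$, so the path exists for all $t\geqslant0$. Put

$$\omega(x)=\lim_{t\to\infty}x(t)\in(-\infty,+\infty]^n .$$

Then $x<\omega(x)$, and $\omega$ is constant along each path. We claim that

$$x<\omega(y)\ \Longrightarrow\ \omega(x)\leqslant\omega(y). \tag{6}$$

Choose $s$ with $x\leqslant y(s)$ and $F(x)<F(y(s))$. Then $F(x(t))<F(y(s+t))$ for all $t\geqslant0$. The set of $t\geqslant0$ with $x(t)\leqslant y(s+t)$ contains $0$ and is closed. It is open in $[0,\infty)$ by Lemma 2.3, so it is all of $[0,\infty)$. This proves (6).

If $y$ is interior to $D$, extend its path slightly backwards to a point $y^-<y$ of $D$. For $y^-<x<\omega(y)$, (6) gives

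$$\omega(y)=\omega(y^-)\leqslant\omega(x)\leqslant\omega(y).$$

So $\omega$ is locally constant, and hence constant, on the interior of $D$. Every path enters the interior, so $\omega$ is constant on $D$. Since $x<\omega(x)$ for all $x\in D$, each component of $\omega$ is $+\infty$.

Now let $F(a)\leqslant F(b)$. There is a least $t_0\geqslant0$ with $a\leqslant b(t_0)$. If $t_0>0$, Lemma 2.3 gives $a<b(t_0)$, a contradiction. Hence $a\leqslant b$.

## 3. Order Convex Systems with Many Solutions

All our hypotheses are preserved by translations and positive rescalings of the individual variables. A counterexample on a very thin order interval therefore yields one on any order interval. We obtain such examples by thickening an immersion.

**Lemma 3.1.** *Let $1\leqslant m<n$, let $U\subset R^m$ be an order interval, and let $K\subset R^n$ be a closed cone, not necessarily convex. Suppose $g:U\to R^n$ is $C^\infty$ and, for every $u\in U$,*

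(i) *$g'(u)$ has rank $m$, and $\mu^Tg'(u)=0$ for some $\mu=\mu(u)>0$;*

(ii) *$g''(u)[v,v]>0$ whenever $(v,0)\in K$ and $v\neq0$.*

*Then there are $\delta>0$ and a $C^\infty$ map $F:U\times[-\delta,\delta]^{n-m}\to R^n$ such that, at every point,*

$$F'(x)^{-1}>0,\qquad F''(x)[\xi,\xi]>0,\quad\forall \xi\in K\setminus\{0\}, \tag{7}$$

*and the zeros of $F$ are exactly the points $(u,0)$ with $g(u)=0$.*

*Proof.* The left kernels of $g'(u)$ form a smooth vector bundle over an open box slightly larger than $U$. Positive sections exist locally, and a partition of unity gives a smooth positive section $\mu(u)^T$. Vector bundles over a box are trivial, so $\mu^T$ can be completed to a smooth basis of the left kernel. Place these rows below the left inverse $(g'^Tg')^{-1}g'^T$, with $\mu^T$ last. We obtain a smooth nonsingular matrix $V(u)$ with

$$V(u)g'(u)=\begin{pmatrix}I_m\\0\end{pmatrix}.$$

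Adding a large constant multiple of the last row to the other rows preserves this identity and makes $V>0$ on $U$. Write $V^{-1}=(g',B)$ and set

$$F(u,w)=g(u)+B(u)w+M\|w\|^2\mathbf 1 .$$

Then $F'(u,0)^{-1}=V(u)>0$. For $\xi=(v,\zeta)$,

$$F''(u,0)[\xi,\xi]=g''(u)[v,v]+2(B'(u)v)\zeta+2M\|\zeta\|^2\mathbf 1 .$$

Let $(u,\xi)$ range over the compact set where $u\in U$, $\xi\in K$ and $\|\xi\|=1$. By (ii), the sum of the first two terms is positive when $\|\zeta\|$ is small enough. For the remaining $\xi$, a large $M$ makes the whole expression positive. Thus (7) holds for $w=0$, and by continuity for all small $w$.

Finally, a sequence of zeros $(u^i,w^i)$ with $0\neq w^i\to0$ would accumulate at a zero $(u,0)$, which is impossible since $F'(u,0)$ is nonsingular. So any sufficiently small $\delta$ will do.

**Theorem 3.1.** *Let $n\geqslant3$ and $N\geqslant2$. On every order interval $X\subset R^n$ there is an $(n-3)$-wise convex $C^\infty$ map $F$ with $F'(x)^{-1}>0$ for which (1) has exactly $N$ solutions. If $n\geqslant4$, $F$ can be chosen order convex as well.*

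*Proof.* Let $m=n-2$, and let $r_0,r_1,\cdots,r_m$ be an orthonormal basis of $\mathbf 1^\perp\subset R^n$. For $u\in R^m$ put $y_j=u_1+u_j$ and $y(u)=(y_2,\cdots,y_m)$, which is empty if $m=1$. On

$$U=[-\pi,(2N-1)\pi]\times[-2N\pi,2N\pi]^{m-1}$$

define

$$g(u)=\theta\big((\cos u_1-1)r_0+(\sin u_1)r_1\big)+\sum_{j=2}^my_jr_j+\theta\|y\|^2\mathbf 1 .$$

In the coordinates $(u_1,y)$, the partial derivatives of $g$ are

$$\theta\big(-(\sin u_1)r_0+(\cos u_1)r_1\big),\qquad r_j+2\theta y_j\mathbf 1,\quad j=2,\cdots,m.$$

They are independent, and they are orthogonal to $\mu=\mathbf 1-2n\theta\sum_{j\geqslant2}y_jr_j$. For small $\theta>0$ this vector is positive on $U$, so condition (i) of Lemma 3.1 holds.

Let $K$ consist of the vectors with at least three zero coordinates, together with the nonnegative vectors if $n\geqslant4$. If $(v,0)\in K$ and $v\neq0$, then either $v$ has a zero coordinate, or $m\geqslant2$ and $v\geqslant0$. In both cases $|v_1|\leqslant\|y(v)\|$, and consequently $y(v)\neq0$. Therefore

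$$g''(u)[v,v]\geqslant\theta\big(2\|y(v)\|^2-v_1^2\big)\mathbf 1>0,$$

which is condition (ii).

The zeros of $g$ are given by $y=0$ and $u_1=0,2\pi,\cdots,2(N-1)\pi$. Apply Lemma 3.1 and rescale the domain to $X$. The convexity assertions follow from (7).

The next result is a converse of Theorem 2.3 for the case in which one index serves for all the solutions.

**Theorem 3.2.** *Let $n\geqslant4$, and let $Z\subset X$ be finite and nonempty. Suppose there is an index $k$ such that no two distinct points $y,z\in Z$ satisfy $y_j\geqslant z_j$ for all $j\neq k$. Then there is a polynomial map $F$, order convex on $X$ and with $F'(x)^{-1}>0$ on $X$, whose zero set in $X$ is exactly $Z$.*

*Proof.* We may assume that $k=n$ and $X=U\times[-1,1]$, where $U\subset R^m$ and $m=n-1$. Write $Z=\{(z^i,t_i)\mid i=1,\cdots,N\}$. The points $z^i$ are pairwise incomparable.

We first construct a smooth function $\sigma$ on $R^m$ with

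$$\nabla\sigma>0,\qquad\sigma(z^i)=0,\quad i=1,\cdots,N. \tag{8}$$

Let $\ell(u)=\max_ju_j+\tau\sum_ju_j$, with $\tau>0$ so small that $\ell(z^i-z^{i'})>0$ for all $i\neq i'$. Put $\sigma_0(u)=\min_i\ell(u-z^i)$. Then $\sigma_0(u)-\tau\sum_ju_j$ is isotone, and $\sigma_0(u)=\ell(u-z^i)$ near $z^i$. The convolution of $\sigma_0$ with a smooth probability density of small support has gradient at least $\tau\mathbf 1$, and takes the same value at every $z^i$. Subtracting that value gives (8).

Next let $Q$ be the orthogonal projection of $R^m$ onto $H=\mathbf 1^\perp$. The points $Qz^i$ are distinct, and $\dim H=n-2\geqslant2$. There is a local diffeomorphism $\psi:H\to H$ whose zeros are exactly these points. To see this, identify $H$ with $\mathbb C\times R^{n-4}$. The local diffeomorphism $(\zeta,y)\mapsto(\exp\zeta-1,y)$ has exactly $N$ zeros in the slab $-\pi<\operatorname{Im}\zeta<(2N-1)\pi$. Compose it with a diffeomorphism of $H$ onto the slab which carries the $Qz^i$ to these zeros. Such a diffeomorphism exists because, in Euclidean space of dimension at least two, any $N$ distinct points can be moved to any other $N$ distinct points by a diffeomorphism.

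Now define $g:U\to R^m\times R$ by

$$g(u)=\begin{pmatrix}(e^{\lambda\sigma(u)}-1)\mathbf 1+\eta\,\psi(Qu)\\ e^{-\lambda\sigma(u)}-1\end{pmatrix},\qquad\lambda,\eta>0 .$$

If $g(u)=0$, then $\sigma(u)=0$ and $u\in z^i+R\mathbf 1$ for some $i$. By (8), the zeros of $g$ are therefore exactly the $z^i$. Likewise $g'(u)v=0$ gives $\sigma'(u)v=0$ and $Qv=0$, so $v=0$. The positive row vector $(\mathbf 1^T,me^{2\lambda\sigma(u)})$ annihilates $g'(u)$. Finally,

$$(e^{\pm\lambda\sigma})''[v,v]=\lambda e^{\pm\lambda\sigma}\big(\lambda(\sigma'v)^2\pm\sigma''[v,v]\big).$$

Choosing first $\lambda$ large and then $\eta$ small gives $g''(u)[v,v]>0$ on $U$ for all nonzero $v\geqslant0$. Lemma 3.1, with $K$ the nonnegative orthant, provides a map $F_0$ on $U\times[-\delta,\delta]$ which satisfies (7) and has exactly the zeros $(z^i,0)$.

It remains to adjust the last coordinates. Take polynomial maps $P_\varepsilon$ tending to $F_0$ in $C^2$ on this order interval as $\varepsilon\to0^+$. Take polynomials $\chi_i(u)$ equal to $1$ at $z^i$ and to $0$ at the other points $z^{i'}$. Then

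$$F_\varepsilon(u,w)=P_\varepsilon(u,w)-\sum_i\chi_i(u)P_\varepsilon(z^i,\varepsilon t_i)$$

also tends to $F_0$ in $C^2$, and vanishes at each $(z^i,\varepsilon t_i)$. For small $\varepsilon<\delta$ it satisfies (7), is injective on a fixed neighbourhood of each $(z^i,0)$, and has no zeros in $U\times[-\delta,\delta]$ outside these neighbourhoods. Thus $F(u,w)=F_\varepsilon(u,\varepsilon w)$ has the required properties on $X$.

**Remark 3.1.** For $n\geqslant4$, any two incomparable points of $X$ satisfy the hypothesis of Theorem 3.2, however close they are to the centre of $X$. So the orthant in Theorem 2.4 cannot be replaced by an enlargement of the region of interest by any fixed factor.

**Remark 3.2.** Let $\Gamma\subset X$ be a grid with $N$ values in each coordinate. Let $S$ be the largest number of zeros in $\Gamma$ of an order convex $C^1$ map satisfying (2). Then $S=1$ for $n\leqslant3$, whereas

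$$\frac{N^{n-2}}{n-1}\leqslant S\leqslant nN^{n-2},\quad n\geqslant4 .$$

For the upper bound, the zeros with a given index $k$ in Theorem 2.3 project to pairwise incomparable points of an $(n-1)$-dimensional grid, so there are at most $N^{n-2}$ of them. For the lower bound, fix the last coordinate and sort the resulting $N^{n-1}$ points by the sum of their grid indices. There are at most $(n-1)N$ classes, and Theorem 3.2 applies to the largest.

**Example.** A quadratic map satisfying (2) is inverse isotone, because $F(b)-F(a)=F'(\frac{a+b}2)(b-a)$. The following counterexample therefore has both the least dimension and the least degree.

Let $\gamma=2\cdot10^{-5}$ and $X=[-1,1]^3\times[-\gamma/2,\gamma/2]$. Put

$$r=\frac{x_1+x_2+x_3}{3},\qquad s=\frac{x_1-x_2}{2},\qquad t=\frac{x_1+x_2-2x_3}{24},$$

$$\alpha=s^2-1+2t,\qquad\beta=s^3-s+3st,\qquad p=100(r-x_4)+25(r-x_4)^2+25x_4^2,$$

$$F(x)=\big(p+\alpha,\ \ p+\beta,\ \ p-\alpha-\beta,\ \ (1+\gamma)x_4-r\big)^T.$$

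On $X$ we have $|r|,|s|\leqslant1$ and $|t|\leqslant1/6$. Dots denote derivatives in a direction $v$.

If $v\geqslant0$, then $|\dot s|\leqslant\frac32\dot r$ and $|\dot t|\leqslant\frac14\dot r$. Hence

$$|\ddot\alpha|+|\ddot\beta|\leqslant8\dot s^2+6|\dot s\dot t|\leqslant21\dot r^2\leqslant50\big((\dot r-v_4)^2+v_4^2\big)=\ddot p,$$

and $F$ is order convex.

To check (2), let $v$ be any vector with $F'(x)v=y\geqslant0$, and put $\rho=(y_1+y_2+y_3)/3$. Then $\dot p=\rho$ and $|\dot\alpha|,|\dot\beta|\leqslant2\rho$. The matrix

$$\frac{\partial(\alpha,\beta)}{\partial(s,t)}=\begin{pmatrix}2s&2\\3s^2-1+3t&3s\end{pmatrix}$$

has determinant $2-6t\geqslant1$, so $|\dot s|,|\dot t|\leqslant10\rho$. With $q=100+50(r-x_4)\in[49,151]$, the remaining equations give

$$\dot r=(1+\gamma)v_4-y_4,\qquad(q\gamma+50x_4)v_4=\rho+qy_4 .$$

Here $24\gamma\leqslant q\gamma+50x_4\leqslant176\gamma<1/200$. If $y=0$, these relations force $v=0$, so $F'(x)$ is nonsingular. In general they give $v_4\geqslant200(\rho+y_4)$ and $\dot r\geqslant199(\rho+y_4)$. Since $x_{1,2}=r\pm s+4t$ and $x_3=r-8t$, we have $v_j\geqslant\dot r-80\rho$ for $j\leqslant3$. Thus $v>0$ whenever $y\neq0$, that is, $F'(x)^{-1}>0$.

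At a solution, $p=\alpha=\beta=0$ and $r-x_4=\gamma x_4$. Then $p=x_4(100\gamma+25(1+\gamma^2)x_4)$ forces $x_4=r=0$. Also $\beta=s(\alpha+t)$ gives $st=0$, and $s=0$ would require $t=1/2$. So $t=0$ and $s=\pm1$, and (1) has exactly two solutions in $X$:

$$x^*=\pm(1,-1,0,0)^T .$$

The example also shows that existence is hard to test without the endpoint inequalities. Given positive integers $a_1,\cdots,a_N$, take $N$ copies of this system in separate unknowns $x^1,\cdots,x^N$. Add an unknown $w\in[-\frac12,\frac12]$ and the equation $w-\sum_ia_ix^i_1=0$. The new system is order convex, and its block triangular Jacobian has a nonnegative inverse. It is solvable exactly when $\sum_i\pm a_i=0$ for some choice of signs, which is the NP-complete partition problem [12]. Hence, with $n$ part of the input, solvability in an order interval is NP-hard to decide, even for rational cubic systems known to be order convex and to satisfy (2).
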